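\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\EIE}{\mathrm{EIE}}
\newcommand{\Het}{\mathrm{Het}}
\newcommand{\Cov}{\mathrm{Cov}}
\allowdisplaybreaks

\title{\bf\LARGE Sharp Testable Implications of Effect Homogeneity for Causal Mediation Analysis with Multiple Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exit indirect effects attribute a natural indirect effect to individual mediators without ordering them. They are identified by an effect homogeneity assumption that compares two cross-world contrasts, and so appears to be beyond the reach of data. We show that data can refute this assumption, and we determine all of its testable implications in the independent-errors model, for any number of discrete or continuous mediators. With three or more Gaussian mediators and a logistic or probit outcome, no counterfactual distribution satisfies it, for almost every value of the parameters. When the outcome regression is affine in each mediator, the assumptions for different mediators can be individually tenable and jointly impossible. The sharp restrictions are then Bell inequalities: the CHSH inequalities for two binary mediators, and the Tsirelson--Landau--Masanes inequality for two Gaussian mediators. With arbitrarily many exchangeable mediators, they say exactly that the shared factor is no more dispersed under treatment than under control, in the convex order. For binary mediators and general covariates, we give an asymptotically valid test that detects every violation of the restrictions. Finally, we prove that every family of assumptions that identifies all exit effects, and allows each mediator to be unaffected by treatment, is refutable.
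\end{abstract}

\section{Introduction}\label{sec:intro}

A treatment often changes several intermediate variables at once, and investigators want to know how much of its effect each of them carries. Natural direct and indirect effects \citep{robins1992,pearl2001} answer this question for the mediators taken as a block. Dividing the indirect effect among them is harder, particularly when they are measured at the same visit and their causal order is unknown.

\cite{xia2022} proposed a division that needs no order. The exit indirect effect of a mediator is the mean change in the treated outcome when that mediator alone moves from its untreated value to its treated value. To identify it, they assumed that this change is not additionally modified by the values which the other mediators take under treatment. We call this assumption \emph{effect homogeneity}. It has the attraction of permitting dependent mediators. \cite{liu2024} imposed it for each of $k$ mediators simultaneously, and developed balancing estimators for the resulting functionals.

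Cross-world assumptions are usually defended on subject-matter grounds, since they typically have no empirical content \citep{robins2010}. The reparametrization of \cite{liu2024} suggests that this one is different. In terms of their nuisance function $R=(1-\rho)\omega$, the assumption expresses a counterfactual mean as an average of treated outcomes weighted by $1-R$, and nothing keeps this weight nonnegative. Moreover, their $k$ assumptions all constrain a single joint distribution of counterfactual mediators, so they may conflict with one another. We therefore ask: \emph{for which observed data distributions can effect homogeneity be true?}

Our main contributions are the following.
\begin{itemize}
\item We give a complete family of testable inequalities. The largest violation equals the least effect heterogeneity needed to explain the data (Theorem~\ref{thm:general}).
\item We show that the usual logistic and probit models with correlated Gaussian mediators typically refute the assumption. Among smooth outcome regressions, only those that are affine in the mediator are never refuted by a Gaussian location model (Theorems~\ref{thm:link} and~\ref{thm:rigid}).
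\item For regressions affine in each mediator, we make the restrictions explicit. They are Bell inequalities for two mediators, and they tighten to a convex order as mediators are added (Theorems~\ref{thm:bell} and~\ref{thm:many}). For binary mediators we construct a test (Theorem~\ref{thm:test}).
\item We show that other identifying assumptions cannot avoid refutability if they allow a mediator to be unaffected by treatment (Theorem~\ref{thm:nogo}).
\end{itemize}

Our work is related to other identification strategies for unordered mediators. Independence between counterfactual mediators \citep{taguri2018}, and constancy of their correlations across treatment levels \citep{jerolon2021}, impose evident equalities on the observed data. The restrictions studied here are inequalities, and to our knowledge they have not been noted before. Technically, the closest work is that of \cite{miles2017} and \cite{levis2026}, who bound one natural or path-specific effect by optimizing over couplings of a post-treatment variable. We ask whether a coupling exists that satisfies $k$ conditional moment equations at once, and our Bell inequalities cannot be seen one effect at a time. \cite{miles2023} showed that interventional indirect effects can be nonzero when there is no mediation. Theorem~\ref{thm:nogo} exhibits an opposite problem for the vector of exit effects: formulas that respect the nulls all vanish on data which prove that mediation occurs. Connections between Bell's theorem and causal models are well established in other settings \citep{pearl1995,robins2015}. We use the theorems of \cite{fine1982} and \cite{strassen1965}, and our duality argument is the one developed for optimal transport with linear constraints \citep{beiglbock2013,zaev2015}.

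We begin with the model and the identification result. All proofs are in the Appendix.

\section{Model Description}\label{sec:model}

\subsection{Exit Indirect Effects}

Let $P$ be the distribution of $O=(X,A,M,Y)$, where $X$ is a covariate vector with support $\mathcal X$, $A$ is a binary treatment, $M=(M_1,\dots,M_k)$ with $k\ge2$ are mediators, and $Y$ is real. Each $M_j$ takes values in a closed subset $\mathcal M_j$ of a Euclidean space. We write $m=(m_j,m_{-j})$ to single out the $j$th mediator.

We require positivity: $0<p(A=1\mid X)<1$, and given $A=a$ and $X=x$ the mediators have a positive density $p_a(m\mid x)$ with respect to a $\sigma$-finite product measure of full support. Let $Q_a$ be the distribution of $(M,X)$ when $X$ has its marginal distribution and $M\mid X\sim p_a$. Its expectation operator is
\[
E_a[f]=E\left[\frac{I(A=a)}{p(A=a\mid X)}f(M,X)\right].
\]
Throughout, $P$ is \emph{regular} in the following sense. The regression $\mu(m,x)=E[Y\mid A=1,M=m,X=x]$ is continuous, and
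\[
E\big[|Y|\ \big|\ A=1,M,X\big]\le W(M,X):=\sum_{j=1}^k w_j(M_j,X)
\]
for some continuous $w_j\ge0$ with $E_0[W]+E_1[W]<\infty$. The second requirement is automatic for bounded outcomes.

Potential mediators and outcomes are denoted by $M^{(a)}$ and $Y^{(a,m)}$, with $M=M^{(A)}$ and $Y=Y^{(A,M)}$. We exclude unmeasured confounding through the independent-errors model, treating the mediators as one block.

\begin{assumption}[Independent errors]\label{ass:ie}
We have $A\independent(M^{(0)},M^{(1)})\mid X$, and $Y^{(a,m)}=f(a,m,X,\varepsilon)$ for a measurable $f$ and an error $\varepsilon\independent(X,A,M^{(0)},M^{(1)})$. The function $(m,x)\mapsto E[f(1,m,x,\varepsilon)]$ is continuous, and $E|f(1,m,x,\varepsilon)|\le W(m,x)$.
\end{assumption}

The mediators may cause one another and may share hidden causes. Section~\ref{sec:weak} discusses a weaker form of exchangeability.

The exit indirect effect of $M_j$ is $\EIE_{M_j}=E[Y^{(1,M^{(1)})}-Y^{(1,M_j^{(0)},M_{-j}^{(1)})}]$. Its identification rests on the following condition, which is Assumption 3 of \cite{liu2024}.

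\begin{assumption}[Effect homogeneity for mediator $j$, denoted $H_j$]\label{ass:hom}
For almost every $(z,x)$,
\[
E\big[Y^{(1,M^{(1)})}-Y^{(1,M_j^{(0)},M_{-j}^{(1)})}\ \big|\ M_{-j}^{(1)}=z,X=x\big]
=E\big[Y^{(1,M_j^{(1)},z)}-Y^{(1,M_j^{(0)},z)}\ \big|\ X=x\big].
\]
\end{assumption}

Define the observed data functions
\begin{align*}
\eta_j(z,x)&=\int\mu(m_j,z,x)\{p_1(m_j\mid x)-p_0(m_j\mid x)\}\,dm_j,\\
g_j(z,x)&=E[Y\mid A=1,M_{-j}=z,X=x],\qquad q_j=g_j-\eta_j.
\end{align*}
By regularity they are $Q_1$-integrable. The first is the nuisance function that \cite{liu2024} call $\eta_2$. Under $H_j$, the exit effect equals $\Delta^{M_j}:=E_1[\eta_j]$, and
\begin{equation}\label{eq:ident}
E\big[Y^{(1,M_j^{(0)},M_{-j}^{(1)})}\ \big|\ M_{-j}^{(1)},X\big]=q_j(M_{-j}^{(1)},X).
\end{equation}

\subsection{Refutability}

A \emph{model for $P$} is a counterfactual distribution that satisfies Assumption~\ref{ass:ie} and generates $P$. For $J\subset\{1,\dots,k\}$, let $H_J$ be the statement that $H_j$ holds for all $j\in J$, and write $H$ when $J=\{1,\dots,k\}$. We say that $P$ \emph{admits} $H_J$ if some model for $P$ satisfies it, and that $P$ \emph{refutes} $H_J$ otherwise.

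Let $\mathcal K$ be the set of distributions of $(X,M^{(0)},M^{(1)})$ with $(M^{(a)},X)\sim Q_a$ for $a=0,1$. We call its elements couplings.

\begin{proposition}\label{prop:coupling}
The distributions of $(X,M^{(0)},M^{(1)})$ in models for $P$ are exactly the elements of $\mathcal K$. In any such model, the left side of $H_j$ minus its right side is
\begin{equation}\label{eq:defect}
d_j(z,x):=q_j(z,x)-E\big[\mu(M_j^{(0)},z,x)\ \big|\ M_{-j}^{(1)}=z,X=x\big].
\end{equation}
\end{proposition}

We measure the heterogeneity of a model by $\Het_J=\sum_{j\in J}E_1|d_j|$. It vanishes if and only if $H_J$ holds. Note also that $\EIE_{M_j}-\Delta^{M_j}=E_1[d_j]$.

\section{General Case}\label{sec:general}

\subsection{A Complete Family of Inequalities}

A \emph{witness} for $J$ consists of continuous functions $h_j(m_{-j},x)\in[-1,1]$ for $j\in J$, and continuous functions $u\in L^1(Q_0)$ and $v\in L^1(Q_1)$, such that
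\begin{equation}\label{eq:witness}
\sum_{j\in J}h_j(m_{-j},x)\,\mu(m_j',m_{-j},x)\le u(m',x)+v(m,x)\qquad\text{for all }m',m,x.
\end{equation}
Its \emph{violation} is the observed data functional
\[
V(h,u,v)=\sum_{j\in J}E_1[h_jq_j]-E_0[u]-E_1[v].
\]

\begin{theorem}\label{thm:general}
For every $J$,
\[
\min_{\text{models for }P}\Het_J=\sup_{\text{witnesses}}V(h,u,v),
\]
and the minimum is attained. Moreover, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $P$ admits $H_J$.
\item For almost every $x$, some coupling of $p_0(\cdot\mid x)$ and $p_1(\cdot\mid x)$ makes $d_j(\cdot,x)$ vanish almost everywhere for all $j\in J$.
\item $V(h,u,v)\le0$ for every witness.
\end{enumerate}
\end{theorem}

By Part (b), covariate strata can be examined separately. We will therefore state our explicit criteria without covariates. When covariates are present, the criteria must hold in almost every stratum.

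The simplest restrictions involve the weight $R$ of \cite{liu2024}, which for mediator $j$ is
\[
R_j(m,x)=\frac{p_1(m_j\mid x)-p_0(m_j\mid x)}{p_1(m_j\mid m_{-j},x)}.
\]

\begin{proposition}\label{prop:R}
\begin{enumerate}[label=(\alph*)]
\item If $Y\in[0,1]$ and $P$ admits $H_j$, then $0\le q_j\le1$ almost surely.
\item Fix the distribution of $(X,A,M)$. Every regular $P$ with this margin admits $H_j$ if and only if $R_j\le1$ almost surely. If this fails, there is a binary outcome for which \eqref{eq:ident} assigns a negative value to $p(Y^{(1,M_j^{(0)},M_{-j}^{(1)})}=1)$.
\end{enumerate}
\end{proposition}

The inequality $R_j\le1$ says that the probability which treatment adds to a value of $M_j$ must be present within every stratum of the other mediators. Suppose the treated mediators are Gaussian and $M_j$ is correlated with $M_{-j}$. Then $\inf_z p_1(m_j\mid z)=0$ for every $m_j$, so the inequality holds only if treatment leaves the distribution of $M_j$ unchanged.

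\begin{remark}\label{rem:meaning}
Refuting $H_j$ removes the justification for the equality $\EIE_{M_j}=\Delta^{M_j}$, but does not always disprove that equality. For example, it holds in every model when $\mu$ is additive in the mediators. Remark~\ref{rem:bias}, Theorem~\ref{thm:nogo} and Section~\ref{sec:num} give cases in which the equality itself is refuted. In all cases $\Delta^{M_j}$ keeps its meaning as an interventional effect \citep{vansteelandt2017}, and results on its estimation are unaffected.
\end{remark}

\subsection{Weaker Exchangeability}\label{sec:weak}

Assumption 2 of \cite{liu2024} makes $Y^{(1,m)}$ conditionally independent of $M^{(0)}$ and of $M^{(1)}$ separately. Their displayed derivation of $\Delta^{M_j}$ also factorizes the distribution of $Y^{(1,m)}$ and $(M_j^{(0)},M_{-j}^{(1)})$, as our Assumption~\ref{ass:ie} permits, but identification does not require this step. It is therefore worth recording what survives under separate independence.

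Every distribution that admits $H_J$ still does so under weaker exchangeability. Proposition~\ref{prop:R}(a), and the refutations in Theorem~\ref{thm:link} below, use only \eqref{eq:ident} and the range of the potential outcomes. They apply to any set of assumptions that yields \eqref{eq:ident}. For discrete mediators, the remaining inequalities persist with a correction for outcome noise.

\begin{proposition}\label{prop:weak}
Let each $\mathcal M_j$ be finite. In place of Assumption~\ref{ass:ie}, suppose only that $(Y^{(a,m)},M^{(a)})\independent A\mid X$ and $Y^{(1,m)}\independent M^{(a)}\mid X$ for each $a$ and $m$. Let
\[
s(m,x)=\tfrac12E\big[|Y-\mu(m,x)|\ \big|\ A=1,M=m,X=x\big].
\]
If $H_J$ holds, every witness satisfies
\[
V(h,u,v)\le\sum_{j\in J}E_1\Big[|h_j(M_{-j},X)|\sum_{t\in\mathcal M_j}s(t,M_{-j},X)\Big].
\]
\end{proposition}

We do not claim that this correction is optimal. All statements of sharpness in this paper refer to Assumption~\ref{ass:ie}.

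\section{Nonlinear-Outcome Case}\label{sec:nonlinear}

In this section, the mediators are real and follow the Gaussian location model
\begin{equation}\label{eq:gauss}
M\mid A=a\sim\mathcal N(\theta_a,\Sigma),\qquad\Sigma\succ0.
\end{equation}
One might expect this to be the most favorable setting for effect homogeneity, because the data are consistent with treatment shifting the mediators of every unit by the same vector.

\begin{theorem}\label{thm:link}
Suppose \eqref{eq:gauss} holds, $Y\ge0$, and $\mu(m)=G(\beta_0+\beta^\top m)$. Let $b$ be the vector of slopes in the regression of $M_j$ on $M_{-j}$ within an arm, and let $\tau=\beta_j(\theta_{1j}-\theta_{0j})$. Suppose $b\ne0$ and $\tau\ne0$.
\begin{enumerate}[label=(\alph*)]
\item If $G$ is a continuous, strictly increasing distribution function and $b$ is not a multiple of $\beta_{-j}$, then $P$ refutes $H_j$.
\item If $G$ is the logistic or standard normal distribution function and $\beta_jb=(\lambda-1)\beta_{-j}$ with $|\lambda|>1$, then $P$ refutes $H_j$.
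\item If $G=\exp$, then $P$ admits $H_j$ if and only if $\Delta^{M_j}<0$.
\end{enumerate}
\end{theorem}

For $k\ge3$, Part (a) covers Lebesgue-almost every parameter value. For $k=2$, Part (b) covers every case with $\tau\neq0$ and $\beta_1\beta_2\Sigma_{12}>0$, however weak the correlation. In Part (c), the assumption dictates the sign of the effect that it is meant to identify.

Some failure of this kind occurs for every smooth regression that is nonlinear in the mediator.

\begin{theorem}\label{thm:rigid}
Let $Y=\mu(M)+\varepsilon$ with independent, integrable, mean-zero noise. Suppose $\mu$ is continuously differentiable and $\|\nabla\mu(m)\|\le Ce^{C\|m\|}$ for some $C$. Then $P$ admits $H_j$ for all $(\theta_0,\theta_1,\Sigma)$ in \eqref{eq:gauss} if and only if $\mu(\cdot,m_{-j})$ is affine for every $m_{-j}$.
\end{theorem}

\section{Multilinear-Outcome Case}\label{sec:linear}

We now turn to the regressions singled out by Theorem~\ref{thm:rigid}, and we allow treatment to change the dependence among the mediators.

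\begin{assumption}\label{ass:affine}
The mediators are real and square integrable under $Q_0$ and $Q_1$. For each $j$, we can write $\mu(m,x)=\mu_j^\circ(m_{-j},x)+m_j\dot\mu_j(m_{-j},x)$, where $\dot\mu_j(M_{-j},X)\ne0$ almost surely.
\end{assumption}

This includes linear models with product interactions. For binary mediators every regression has this form, so only the nonvanishing of $\dot\mu_j$ is required.

Let $\theta_a$ and $\Sigma_a$ be the mean and covariance matrix of the mediators in arm $a$, and let $Z_a=M^{(a)}-\theta_a$. Substitution in \eqref{eq:defect} gives $d_j=\dot\mu_j\,E[Z_{1j}-Z_{0j}\mid M_{-j}^{(1)}]$. Hence $H_j$ is equivalent to
\begin{equation}\label{eq:mart}
E\big[Z_{1j}-Z_{0j}\ \big|\ M_{-j}^{(1)}\big]=0,
\end{equation}
which does not involve the outcome.

If the two marginal distributions of $M_j$ are translates of each other, $P$ always admits $H_j$. To see this, set $Z_{0j}=Z_{1j}$ and draw $M_{-j}^{(0)}$ from $p_0(\cdot\mid M_j^{(0)})$. The difficulty is that different mediators may need different couplings.

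\subsection{Bell Inequalities}

\begin{theorem}\label{thm:bell}
Suppose Assumption~\ref{ass:affine} holds.
\begin{enumerate}[label=(\alph*)]
\item Let $k=2$ and $M_1,M_2\in\{-1,1\}$. Put $c_a=\Cov(M_1,M_2\mid A=a)$ and $e_{ab}=\theta_{a1}\theta_{b2}+c_{\max(a,b)}$. Then $P$ admits $H$ if and only if, for all $a,b\in\{0,1\}$,
\begin{gather}
|\theta_{a1}+\theta_{b2}|-1\le e_{ab}\le1-|\theta_{a1}-\theta_{b2}|,\label{eq:pos}\\
|e_{00}+e_{01}+e_{10}+e_{11}-2e_{ab}|\le2.\label{eq:chsh}
\end{gather}
\item For any $k$, if $P$ admits $H$, there is a diagonal matrix $D$ such that
\begin{equation}\label{eq:sdp}
\begin{pmatrix}\Sigma_0&\Sigma_1-D\\ \Sigma_1-D&\Sigma_1\end{pmatrix}\succeq0.
\end{equation}
If the mediators are Gaussian in both arms, this condition is also sufficient.
\item Let the mediators be Gaussian, with unit variances and common correlation $r_a$ in arm $a$. Then $P$ admits $H$ if and only if
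\begin{equation}\label{eq:equi}
k|r_1|\le\sqrt{\{1+(k-1)r_1\}\{1+(k-1)r_0\}}+\sqrt{(1-r_1)(1-r_0)}.
\end{equation}
For $k=2$, this is $|3\arcsin r_1-\arcsin r_0|\le\pi$.
\end{enumerate}
\end{theorem}

The conditions \eqref{eq:chsh} are the CHSH inequalities of \cite{clauser1969}. For mean-zero binary mediators with correlation $r_a$ in arm $a$, Part (a) reduces to
\[
|3r_1-r_0|\le2.
\]
The two mediators play the roles of the two particles in a Bell experiment, and the treatment levels play the roles of the detector settings. Only equal settings are observed, and effect homogeneity supplies the correlations at unequal settings. The arcsine inequality in Part (c) is the one that describes the correlations attainable in quantum mechanics \citep{tsirelson1987,landau1988,masanes2003}. It appears here because both problems amount to completing a positive semidefinite matrix. In Part (c) and in the mean-zero binary case, each $H_j$ by itself is always admitted.

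\begin{remark}\label{rem:bias}
A Bell violation can certify bias. Take mean-zero mediators in $\{-1,1\}$ and $\mu(m)=\beta_0+\beta_1m_1+\beta_2m_2+\gamma m_1m_2$. In any model for $P$,
\[
\sum_{j=1}^2\big(\EIE_{M_j}-\Delta^{M_j}\big)=\gamma\big\{2r_1-E[M_1^{(0)}M_2^{(1)}]-E[M_1^{(1)}M_2^{(0)}]\big\}.
\]
The CHSH inequality for the true cross-world moments shows that this has absolute value at least $|\gamma|(|3r_1-r_0|-2)$.
\end{remark}

\subsection{Many Mediators}

The joint restrictions become severe as $k$ grows. We write $S\le_{cx}T$, the convex order, if $E[\phi(S)]\le E[\phi(T)]$ for all convex $\phi$.

\begin{theorem}\label{thm:many}
Suppose Assumption~\ref{ass:affine} holds and every mediator has variance at most $\sigma^2$ in each arm.
\begin{enumerate}[label=(\alph*)]
\item If $P$ admits $H$, then for every convex $\phi\in C^2(\mathbb R^k)$ and constants $c_j$ with $\partial_j^2\phi\le c_j$,
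\[
E[\phi(Z_1)]\le E[\phi(Z_0)]+2\sigma^2\sum_{j=1}^kc_j.
\]
In particular, $\lambda_{\max}(\Sigma_1-\Sigma_0)\le4\sigma^2$. Neither $2$ nor $4$ can be replaced by a smaller constant valid for all $k$.
\item Suppose that in arm $a$ the mediators are independent given a latent variable $U_a$ with values in a Polish space, and let $\Theta_a=E[Z_a\mid U_a]$. If $\Theta_1\le_{cx}\Theta_0$, then $P$ admits $H$. Conversely, if $P$ admits $H$, then every $\phi$ as in Part (a) satisfies
\[
E[\phi(\Theta_1)]\le E[\phi(\Theta_0)]+\tfrac52\sigma^2\sum_{j=1}^kc_j.
\]
\item Suppose that in arm $a$ the mediators $M_1,M_2,\dots$ are independent and identically distributed given $U_a$, and let $\vartheta_a=E[Z_{a1}\mid U_a]$. For each $k$, consider the first $k$ mediators with any outcome satisfying Assumption~\ref{ass:affine}. Then $H$ is admitted for every $k$ if and only if $\vartheta_1\le_{cx}\vartheta_0$.
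\end{enumerate}
\end{theorem}

Without effect homogeneity, $\lambda_{\max}(\Sigma_1-\Sigma_0)$ can be of order $k\sigma^2$. With it, the bound does not depend on $k$. For mediators of unit variance, evaluating the quadratic form at a constant vector shows that treatment can raise the average pairwise correlation by at most $4/(k-1)$, whatever the shape of their distribution.

\subsection{Proposed Test}

We next construct a test for a fixed number of binary mediators and general covariates. Regard $p(x)=(p_0(\cdot\mid x),p_1(\cdot\mid x))$ as a pair of vectors indexed by $\{0,1\}^k$. Let $\mathcal W$ be the polytope of arrays $w=(h,u,v)$ with entries in $[-1,1]$ such that
\[
\sum_{j=1}^kh_j(m_{-j})(m_j'-m_j)\le u(m')+v(m)\qquad\text{for all }m',m.
\]
With $\delta_j(p)=\sum_m m_j\{p_1(m)-p_0(m)\}$, define
\[
F(w,p)=-\sum_{j=1}^k\delta_j(p)\sum_mp_1(m)h_j(m_{-j})-\sum_m\{p_0(m)u(m)+p_1(m)v(m)\}.
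\]
Following the use of estimated dual variables by \cite{ji2023} and \cite{benmichael2025}, we learn a witness on one part of the data and evaluate it on the other. Split $2n$ independent observations into two halves.

\medskip\noindent{\bf Stage 1:} On the first half, estimate $p$ by probability vectors $\hat p$. Estimate $\pi_a(x)=1/p(A=a\mid X=x)$ by functions $\hat\pi_a$ bounded by a fixed constant, for example by truncating the balancing estimators of \cite{liu2024}. Let $\hat w(x)$ be the first vertex of $\mathcal W$, in a fixed order, that maximizes $F(\cdot,\hat p(x))$.

\medskip\noindent{\bf Stage 2:} On the second half, compute the sample mean $\bar\varphi$ and standard deviation $\hat\sigma$ of
\[
\varphi(O)=F(\hat w(X),\hat p(X))+\sum_{a=0}^1I(A=a)\hat\pi_a(X)\,\nabla_{p_a}F(\hat w(X),\hat p(X))^\top\{\mathbf 1_M-\hat p_a(X)\},
\]
where $\mathbf 1_M$ is the indicator vector of $M$. For a level $\alpha<1/2$ and a fixed $\sigma_*>0$, reject if $\sqrt n\,\bar\varphi>z_{1-\alpha}\max(\hat\sigma,\sigma_*)$, where $z_{1-\alpha}$ is the standard normal quantile.

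\begin{theorem}\label{thm:test}
Suppose Assumption~\ref{ass:affine} holds, and let $\|\cdot\|_2$ be the $L^2$ norm under the distribution of $X$.
\begin{enumerate}[label=(\alph*)]
\item If $P$ admits $H$ and $\|\hat p-p\|_2(\|\hat p-p\|_2+\|\hat\pi-\pi\|_2)=o_p(n^{-1/2})$, the rejection probability is at most $\alpha+o(1)$.
\item If $P$ refutes $H$ and $\|\hat p-p\|_2=o_p(1)$, the rejection probability tends to one.
\end{enumerate}
\end{theorem}

The optimal witness need not be unique, and no margin condition is required.

\section{Alternative Identifying Assumptions}\label{sec:nogo}

It is natural to look for a replacement for effect homogeneity that no data can contradict. Regard an assumption $\mathcal A_j$ as a set of counterfactual distributions satisfying Assumption~\ref{ass:ie}. Call it \emph{identifying} if any two of its members that generate the same $P$ have the same $\EIE_{M_j}$. Say that it \emph{allows the null} if it contains every model with $M_j^{(0)}=M_j^{(1)}$ almost surely. The latter requirement is in the spirit of the sharp null criterion of \cite{miles2023}. Effect homogeneity has both properties.

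For one real mediator $M_j$, an irrefutable assumption with both properties exists. It states that $(M_j^{(0)},M_j^{(1)})$ has the quantile coupling given $X$, and that $M_j^{(0)}\independent M_{-j}^{(1)}\mid M_j^{(1)},X$. No such choice is possible for all mediators together.

\begin{theorem}\label{thm:nogo}
For every $k\ge2$ and $\epsilon\in(0,1)$, there is a distribution $P$, with $k$-valued mediators and a binary outcome, that has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each $j$, we have $\Delta^{M_j}=0$, and some model for $P$ has $M_j^{(0)}=M_j^{(1)}$.
\item Every model for $P$ has $\sum_{j=1}^k\EIE_{M_j}\ge k-1-\epsilon$.
\end{enumerate}
Consequently, if each of $\mathcal A_1,\dots,\mathcal A_k$ is identifying and allows the null, no model for $P$ satisfies all of them.
\end{theorem}

The constant $k-1$ is optimal, because by Part (a) one exit effect can be zero and the others are at most one. The outcome in the construction is a function of the mediators, so the theorem also holds under the weaker exchangeability of Proposition~\ref{prop:weak}.

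\section{Numerical Study}\label{sec:num}

We illustrate the restrictions with three population calculations. All values come from closed forms.

First, the violations in Theorem~\ref{thm:link} need not be confined to the tails. Take two Gaussian mediators with unit variances and correlation $0.5$, with $\theta_1=(0,0)$ and $\theta_0=(-1,0)$. Let $\mu(m)=\Phi(-1.5+m_1+m_2)$, where $\Phi$ is the standard normal distribution function. Then
\[
q_1(z)=\Phi\Big(\frac{1.5z-1.5}{\sqrt{1.75}}\Big)-\Big\{\Phi\Big(\frac{z-1.5}{\sqrt2}\Big)-\Phi\Big(\frac{z-2.5}{\sqrt2}\Big)\Big\}.
\]
Half a standard deviation below the mean of $M_2$, the implied risk is already $q_1(-0.5)\approx0.044-0.062<0$.

Second, take $r_0=0$ and $r_1\ge0$ in \eqref{eq:equi}. The condition becomes $\sqrt{1+(k-1)r_1}-\sqrt{1-r_1}\le1$, that is,
\[
r_1\le\frac{k-2+2\sqrt{k^2-k+1}}{k^2}\sim\frac3k.
\]
Table~\ref{tab:threshold} lists this threshold.

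\begin{table}[ht]
\centering
\caption{Largest common correlation under treatment that admits $H$, for unit-variance Gaussian mediators that are independent under control. Each $H_j$ alone is admitted at every correlation.}
\begin{tabular}{c|cccccc}
\hline
Number of mediators & 2 & 3 & 5 & 10 & 30 & 100\\
\hline
Threshold & 0.866 & 0.699 & 0.487 & 0.271 & 0.097 & 0.030\\
\hline
\end{tabular}
\label{tab:threshold}
\end{table}

Third, the data can prove that $\Delta^{M_j}$ has the wrong sign. \cite{levis2026} give a similar reversal for interventional path-specific effects. Take two mediators in $\{0,1\}$. Under treatment, let $M_2$ be uniform, and let $M_1=1$ with probability $0.05$ when $M_2=0$ and $0.95$ when $M_2=1$. Under control, let $M_1=1$ with probability $0.1$. If $\dot\mu_1(0)=0.4$ and $\dot\mu_1(1)=-0.2$, then $\Delta^{M_1}=0.04$. In any model, the shifts $\delta(z)=E[M_1^{(1)}-M_1^{(0)}\mid M_2^{(1)}=z]$ satisfy $\delta(0)\le0.05$ and $\delta(0)+\delta(1)=0.8$. Therefore $\EIE_{M_1}=0.3\,\delta(0)-0.08\le-0.065$.

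\section{Conclusion}

Effect homogeneity is stated in terms of unobservable contrasts, yet it restricts the observed data. We characterized these restrictions completely in the independent-errors model. They exclude common models for binary outcomes, and they tightly limit how treatment can change the dependence among many mediators. Some restrictions are unavoidable whenever all exit effects are identified by assumptions that allow the null. In practice, the function $q_j$ and the weight $R_j$ can be inspected using nuisance functions that existing estimators already fit, together with one additional regression. When the restrictions fail, an analyst can report $\Delta^{M_j}$ as an interventional effect, or bound the exit effects over the couplings in $\mathcal K$. Theorem~\ref{thm:general} then gives the least heterogeneity that a sensitivity analysis must allow.

\newpage
\appendix

\section{Classical Results Used}

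We use four published theorems, in the following forms.
\begin{enumerate}[label=(\roman*)]
\item \emph{Kantorovich duality} \citep[Theorem 1.3]{villani2003}. Let $\nu_0,\nu_1$ be probability measures on Polish spaces, and let $c$ be a lower semicontinuous cost with values in $[0,\infty]$. The minimum of $\int c$ over couplings equals the supremum of $\int\tilde u\,d\nu_0+\int\tilde v\,d\nu_1$ over bounded continuous $\tilde u,\tilde v$ with $\tilde u(s)+\tilde v(t)\le c(s,t)$ for all $s,t$.
\item \emph{Minimax theorem} \citep{sion1958}. Let $K$ and $\mathcal H$ be convex subsets of topological vector spaces, with $K$ compact. If $L:K\times\mathcal H\to\mathbb R$ is affine and continuous in each argument, then $\min_K\sup_{\mathcal H}L=\sup_{\mathcal H}\min_KL$.
\item \emph{Fine's theorem} \citep{fine1982}. Suppose distributions on $\{-1,1\}^2$ are given for the four pairs $(S_a,T_b)$, $a,b\in\{0,1\}$, with consistent one-dimensional margins and product moments $e_{ab}$. They are the margins of a distribution of $(S_0,S_1,T_0,T_1)$ if and only if \eqref{eq:chsh} holds for all $a,b$.
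\item \emph{Strassen's theorem} \citep{strassen1965}. Integrable random vectors satisfy $S\le_{cx}T$ if and only if they have a coupling with $E[T\mid S]=S$.
\end{enumerate}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Consider a model for $P$. Since $A\independent M^{(a)}\mid X$, we have $(M^{(a)},X)\sim Q_a$. Independence of $\varepsilon$ gives $E[f(1,m,x,\varepsilon)]=\mu(m,x)$ for $Q_1$-almost every $(m,x)$. Both sides are continuous and $Q_1$ has full support, so they agree everywhere. Integrating out $\varepsilon$, the right side of $H_j$ is $\eta_j(z,x)$, and its left side is
\[
g_j(z,x)-E[\mu(M_j^{(0)},z,x)\mid M_{-j}^{(1)}=z,X=x].
\]
This proves \eqref{eq:defect}.

Conversely, let $\kappa\in\mathcal K$. Draw $(X,M^{(0)},M^{(1)})\sim\kappa$, draw $A$ from $p(a\mid X)$ independently of the potential mediators, and let $\varepsilon$ be an independent uniform variable. Let $f(a,m,x,\cdot)$ be the quantile function of a regular conditional distribution of $Y$ given $(A,M,X)=(a,m,x)$.

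For $a=1$, this distribution has mean $\mu(m,x)$ and absolute mean at most $W(m,x)$ outside a $Q_1$-null set. On that set, replace it by the point mass at $\mu(m,x)$, or by the Bernoulli distribution with that mean if $Y$ is binary. By continuity, $|\mu|\le W$ everywhere. The result satisfies Assumption~\ref{ass:ie} and generates $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
(a) By continuity, $\mu\in[0,1]$ everywhere. If $d_j=0$, then $q_j$ is a conditional mean of values of $\mu$.

(b) Define
\[
\tilde p(m\mid x)=\{1-R_j(m,x)\}p_1(m\mid x)=p_1(m\mid x)-\{p_1(m_j\mid x)-p_0(m_j\mid x)\}p_1(m_{-j}\mid x).
\]
Its margins are $p_0(m_j\mid x)$ and $p_1(m_{-j}\mid x)$, and
\begin{equation}\label{eq:qR}
q_j(m_{-j},x)=\int\mu(m,x)\frac{\tilde p(m\mid x)}{p_1(m_{-j}\mid x)}\,dm_j.
\end{equation}
If $R_j\le1$, then $\tilde p$ is a probability density. Given $X$, draw $(M_j^{(0)},M_{-j}^{(1)})$ from it. Then draw $M_{-j}^{(0)}$ from $p_0(\cdot\mid M_j^{(0)},X)$ and $M_j^{(1)}$ from $p_1(\cdot\mid M_{-j}^{(1)},X)$. This is a coupling, and \eqref{eq:qR} shows that $d_j=0$ for every $\mu$.

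Suppose instead that $Q_1(R_j>1)>0$, so that $E_1[(1-R_j)I(R_j>1)]<0$. The measure $|1-R_j|\,dQ_1$ has mass at most $3$. Hence the indicator can be approximated, in $L^1$ of this measure, by continuous functions with values in $[0,1]$. Some such function $\mu$ has $E_1[(1-R_j)\mu]<0$. For a binary outcome with this regression, \eqref{eq:qR} gives $E_1[q_j]<0$. This is the value that \eqref{eq:ident} assigns to the stated probability, and $P$ refutes $H_j$ by Part (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The stated independences imply that $(M^{(a)},X)\sim Q_a$, and that $Y^{(1,m)}$ given $X$ is distributed as $Y$ given $(A=1,M=m,X)$. Summing over the finitely many mediator values shows that the right side of $H_j$ is $\eta_j$, and that $E[Y^{(1,M^{(1)})}\mid M_{-j}^{(1)},X]=g_j$. Thus $H_j$ implies \eqref{eq:ident}.

Let $\xi(m)=Y^{(1,m)}-\mu(m,X)$, and abbreviate $h_j=h_j(M_{-j}^{(1)},X)$. By \eqref{eq:ident},
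\[
E_1[h_jq_j]=E[h_j\,\mu(M_j^{(0)},M_{-j}^{(1)},X)]+E[h_j\,\xi(M_j^{(0)},M_{-j}^{(1)})].
\]
By \eqref{eq:witness}, the first terms sum to at most $E_0[u]+E_1[v]$. The second term is at most $\sum_{t\in\mathcal M_j}E[\{h_j\,\xi(t,M_{-j}^{(1)})\}_+]$. Given $X$, each $\xi(m)$ is independent of $M^{(1)}$ and has mean zero, so its positive and negative parts both have mean $s(m,X)$. The $t$th summand therefore equals $E_1[|h_j|\,s(t,M_{-j},X)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The set $\mathcal K$ is nonempty, convex, tight and weakly closed, and hence weakly compact. Let $\mathcal H$ be the convex set of continuous $h=(h_j)_{j\in J}$ with $|h_j|\le1$, equipped with the supremum norm. Write $c_h(m',m,x)$ for the left side of \eqref{eq:witness}, and define
\[
L(\kappa,h)=\sum_{j\in J}E_1[h_jq_j]-\int c_h\,d\kappa=\sum_{j\in J}E_1[h_jd_j].
\]
Here $m'$ and $m$ stand for the values of $M^{(0)}$ and $M^{(1)}$. Continuous functions bounded by one approximate the sign of $d_j$ in $L^1(|d_j|\,dQ_1)$. Therefore $\sup_hL(\kappa,h)=\Het_J$.

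\medskip\noindent\textbf{Exchanging the minimum and the supremum.}
Let $B(m',m,x)=k\{W(m',x)+W(m,x)\}$, so that $|c_h|\le B$. The functions $B\pm c_h$ are nonnegative and continuous, so their integrals are weakly lower semicontinuous in $\kappa$. Since $\int B\,d\kappa$ is a finite constant on $\mathcal K$, the map $\kappa\mapsto\int c_h\,d\kappa$ is continuous there. Thus $L$ is affine and continuous in each argument. Proposition~\ref{prop:coupling} and the minimax theorem give
\begin{equation}\label{eq:minimax}
\min_{\text{models}}\Het_J=\sup_{h\in\mathcal H}\Big\{\sum_{j\in J}E_1[h_jq_j]-\max_{\kappa\in\mathcal K}\int c_h\,d\kappa\Big\}.
\end{equation}
The minimum is attained because $\sup_hL(\cdot,h)$ is lower semicontinuous on a compact set.

\medskip\noindent\textbf{Dualizing the inner problem.}
Fix $h$. Assign to the pair $((m',x'),(m,x))$ the cost $(B-c_h)(m',m,x)$ if $x'=x$, and $+\infty$ otherwise. This cost is nonnegative and lower semicontinuous. The couplings of $Q_0$ and $Q_1$ with finite cost are exactly the elements of $\mathcal K$. Apply Kantorovich duality, and set $u=kW-\tilde u$ and $v=kW-\tilde v$. These functions satisfy \eqref{eq:witness}, and $E_0[u]+E_1[v]$ can be made arbitrarily close to $\max_\kappa\int c_h\,d\kappa$. On the other hand, integrating \eqref{eq:witness} shows that every witness has $E_0[u]+E_1[v]\ge\max_\kappa\int c_h\,d\kappa$. Substitution in \eqref{eq:minimax} proves the identity.

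\medskip\noindent\textbf{The equivalences.}
The identity and attainment give (c)$\Rightarrow$(a). Conditioning a coupling on $X$ gives (a)$\Rightarrow$(b). Under (b), integrate \eqref{eq:witness} against the coupling for stratum $x$ to obtain
\[
\sum_{j\in J}E_1[h_jq_j\mid X=x]\le E_0[u\mid X=x]+E_1[v\mid X=x].
\]
This inequality no longer involves the coupling, so no measurable selection is needed. Integrating over $x$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
For a value $z$ of $M_{-j}$, put
\[
c=\beta_0+\beta^\top\theta_1,\qquad t=\beta_{-j}^\top(z-\theta_{1,-j}),\qquad s=\beta_jb^\top(z-\theta_{1,-j}).
\]
Let $\sigma_1^2=\beta_j^2\,\mathrm{Var}(M_j\mid M_{-j},A=1)$ and $\sigma_2^2=\beta_j^2\Sigma_{jj}$, so that $\sigma_1\le\sigma_2$. With $N$ standard normal,
\[
g_j(z)=E[G(c+t+s+\sigma_1N)],\qquad
\eta_j(z)=E[G(c+t+\sigma_2N)-G(c+t-\tau+\sigma_2N)].
\]
Both functions are continuous, and $\eta_j$ has the strict sign of $\tau$ everywhere. For Parts (a) and (b), $d_j=0$ would force $q_j\in[0,1]$ almost everywhere, because $\mu\in[0,1]$. It therefore suffices to find one $z$ with $q_j(z)\notin[0,1]$.

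(a) Since $b$ is not a multiple of $\beta_{-j}$, some direction is orthogonal to $\beta_{-j}$ but not to $b$. Along it, $t=0$ while $s$ ranges over $\mathbb R$. Thus $\eta_j$ is a nonzero constant, while $g_j$ approaches both $0$ and $1$. Hence $q_j=g_j-\eta_j$ leaves $[0,1]$.

(b) Here $t+s=\lambda t$. Also $\beta_{-j}\ne0$, so $t$ ranges over $\mathbb R$. We claim that
\begin{equation}\label{eq:tails}
\min(g_j,1-g_j)=o(|\eta_j|)\qquad\text{as }|t|\to\infty.
\end{equation}
For the logistic function, $G(y)\le e^y$ and $1-G(y)\le e^{-y}$, so the left side is $O(e^{-|\lambda||t|})$. Since $G'(y)\ge e^{-|y|}/4$, we also have $|\eta_j|\ge c'e^{-|t|}$ for some $c'>0$. For the normal function, the identity $E[\Phi(y+\sigma N)]=\Phi(y/\sqrt{1+\sigma^2})$ gives
\[
\log\min(g_j,1-g_j)\sim-\frac{\lambda^2t^2}{2(1+\sigma_1^2)},\qquad
\log|\eta_j|\sim-\frac{t^2}{2(1+\sigma_2^2)}.
\]
In both cases $|\lambda|>1$ implies \eqref{eq:tails}. If $\tau>0$, then $q_j<0$ far enough into the tail where $g_j\to0$. If $\tau<0$, then $q_j>1$ far enough into the tail where $g_j\to1$.

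(c) The sign of $\Delta^{M_j}$ is that of $\tau$, and
\[
q_j(z)=e^{c+t}\big\{e^{s+\sigma_1^2/2}-(1-e^{-\tau})e^{\sigma_2^2/2}\big\}.
\]
If $\tau>0$, this is negative when $s$ is sufficiently negative, an event of positive probability. Since $\mu>0$, no coupling has $d_j=0$.

If $\tau<0$, toss an independent coin with success probability $e^\tau$. On success, set $M^{(0)}=M^{(1)}-\theta_1+\theta_0$. Otherwise draw $M^{(0)}$ independently from $\mathcal N(\theta_0,\Sigma)$. This is a coupling, and
\[
E[\mu(M_j^{(0)},z)\mid M_{-j}^{(1)}=z]=e^{\tau}e^{-\tau}g_j(z)+(1-e^\tau)e^{c+t-\tau+\sigma_2^2/2}=q_j(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The growth condition makes $P$ regular. If $\mu$ is affine in $m_j$, the coupling $M^{(0)}=M^{(1)}-\theta_1+\theta_0$ has $d_j=0$.

For the converse, fix $z\in\mathbb R^{k-1}$, numbers $t_0,t_1$, an index $i\ne j$, and $r\in(0,1)$. Let $S$ be the identity matrix except that $S_{ij}=S_{ji}=r$. For $\epsilon\in(0,1)$, take $\theta_a=(t_a,z)$ and $\Sigma=\epsilon^2S$, and choose a coupling with $d_j=0$. Write $M^{(a)}=\theta_a+\epsilon N^{(a)}$. Let $N^*$ be an independent standard normal variable, and set
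\[
T_a=\epsilon^{-1}\big\{\mu(t_a+\epsilon N_j^{(a)},M_{-j}^{(1)})-\mu(t_a+\epsilon N^*,M_{-j}^{(1)})\big\}.
\]
By \eqref{eq:defect}, $d_j=\epsilon E[T_1-T_0\mid M_{-j}^{(1)}]$. Hence $E[N_i^{(1)}T_1]=E[N_i^{(1)}T_0]$.

By the mean value theorem, $T_a=\{\partial_j\mu(t_a,z)+\zeta_a\}(N_j^{(a)}-N^*)$, where $\zeta_a$ is the change in $\partial_j\mu$ between $(t_a,z)$ and a point at distance at most $\epsilon(\|N^{(0)}\|+\|N^{(1)}\|+|N^*|)$. The marginal distributions of $N^{(0)},N^{(1)},N^*$ are Gaussian and do not depend on $\epsilon$. By continuity, $\zeta_a\to0$ in probability as $\epsilon\to0$. By the growth condition and H\"older's inequality, $\zeta_a$ is bounded in $L^8$, so it tends to zero in $L^4$. Therefore
\[
r\,\partial_j\mu(t_1,z)=\partial_j\mu(t_0,z)\,E[N_i^{(1)}N_j^{(0)}]+o(1).
\]
The expectation on the right is at most one in absolute value. Letting $\epsilon\to0$ and then $r\to1$ gives $|\partial_j\mu(t_1,z)|\le|\partial_j\mu(t_0,z)|$. Since $t_0$ and $t_1$ were arbitrary, the continuous function $\partial_j\mu(\cdot,z)$ has constant absolute value, and so is constant.
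\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
(a) Every function of a binary variable is affine. Thus \eqref{eq:mart} for $j=1,2$ is equivalent to
\[
\Cov(M_1^{(0)},M_2^{(1)})=\Cov(M_1^{(1)},M_2^{(0)})=c_1.
\]
A distribution on $\{-1,1\}^2$ is determined by its two means and its product moment. Consequently, $P$ admits $H$ if and only if the four potential mediators have a joint distribution in which each pair $(M_1^{(a)},M_2^{(b)})$ has probabilities
\[
\tfrac14(1+s\theta_{a1}+t\theta_{b2}+st\,e_{ab}),\qquad s,t\in\{-1,1\}.
\]
These numbers are nonnegative if and only if \eqref{eq:pos} holds. Their one-dimensional margins are consistent, so Fine's theorem completes the proof.

(b) Multiplying \eqref{eq:mart} by $Z_{1i}$ for $i\ne j$ gives $E[Z_{0j}Z_{1i}]=(\Sigma_1)_{ji}$. Hence the covariance matrix of $(Z_0,Z_1)$ has the form \eqref{eq:sdp}. Conversely, if both arms are Gaussian, let $(Z_0,Z_1)$ be jointly Gaussian with the covariance matrix in \eqref{eq:sdp}. Then $Z_{1j}-Z_{0j}$ is uncorrelated with $M_{-j}^{(1)}$, and therefore independent of it. This gives \eqref{eq:mart}.

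(c) The set of diagonal $D$ satisfying \eqref{eq:sdp} is convex and invariant under permutations of the mediators. By averaging, we may take $D=tI$. The matrices $\Sigma_0$ and $\Sigma_1$ have common eigenvectors. Their eigenvalues are $\lambda_a=1+(k-1)r_a$ on constant vectors and $\lambda_a'=1-r_a$ on the orthogonal complement. Thus \eqref{eq:sdp} splits into $2\times2$ blocks, and is equivalent to
\[
|\lambda_1-t|\le\sqrt{\lambda_0\lambda_1},\qquad|\lambda_1'-t|\le\sqrt{\lambda_0'\lambda_1'}.
\]
These two intervals for $t$ intersect if and only if \eqref{eq:equi} holds, because $\lambda_1-\lambda_1'=kr_1$.

For $k=2$, write $\alpha_a=\arcsin r_a$. The left side of \eqref{eq:equi} is $2\cos(\pi/2-|\alpha_1|)$, and the right side is $2\cos\{(\alpha_1-\alpha_0)/2\}$. The condition is therefore
\[
\pi\ge2|\alpha_1|+|\alpha_1-\alpha_0|=\max\{|3\alpha_1-\alpha_0|,\,|\alpha_1+\alpha_0|\}.
\]
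The inequality $|\alpha_1+\alpha_0|\le\pi$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
(a) The Hessian of $\phi$ is positive semidefinite with bounded diagonal, so it is bounded, and all expectations below exist. Take a coupling satisfying \eqref{eq:mart} for all $j$. Let $Z_1^{[j]}$ be $Z_1$ with its $j$th coordinate set to zero. It is a function of $M_{-j}^{(1)}$, so $E[\partial_j\phi(Z_1^{[j]})(Z_{1j}-Z_{0j})]=0$. By convexity,
\begin{align*}
E[\phi(Z_1)-\phi(Z_0)]
&\le\sum_jE\big[\partial_j\phi(Z_1)(Z_{1j}-Z_{0j})\big]\\
&=\sum_jE\big[\{\partial_j\phi(Z_1)-\partial_j\phi(Z_1^{[j]})\}(Z_{1j}-Z_{0j})\big]\\
&\le\sum_jc_jE\big[|Z_{1j}|\,|Z_{1j}-Z_{0j}|\big]\le2\sigma^2\sum_jc_j.
\end{align*}
For a unit vector $y$, the choice $\phi(z)=(y^\top z)^2/2$ has $c_j=y_j^2$ and gives $y^\top(\Sigma_1-\Sigma_0)y\le4\sigma^2$.

For optimality, take $r_1=r\in(0,1)$ and $r_0=r-t/k$ in Theorem~\ref{thm:bell}(c), with $t>0$ fixed. As $k\to\infty$, the right side of \eqref{eq:equi} is $kr+2(1-r)-t/2+o(1)$. Thus $H$ is admitted for large $k$ whenever $t<4(1-r)$, while $\lambda_{\max}(\Sigma_1-\Sigma_0)=t(k-1)/k\to t$. Letting $r\to0$ shows that $4$ is optimal, and hence so is $2$.

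(b) By Strassen's theorem, couple $\Theta_0$ and $\Theta_1$ so that $E[\Theta_0\mid\Theta_1]=\Theta_1$. Given this pair, draw $(U_a,M^{(a)})$ from its conditional distribution given $\Theta_a$, independently for the two arms. Since $E[Z_0\mid\Theta_0]=\Theta_0$, we obtain $E[Z_{0j}\mid U_1,M^{(1)}]=\Theta_{1j}$. Conditional independence of the treated mediators gives $E[Z_{1j}\mid U_1,M_{-j}^{(1)}]=\Theta_{1j}$. Together these imply \eqref{eq:mart}.

For the converse, Jensen's inequality gives $E[\phi(\Theta_1)]\le E[\phi(Z_1)]$. Next, condition on $U_0$ and replace the coordinates of $\Theta_0$ by those of $Z_0$, one at a time. At step $j$, the linear term of the Taylor expansion has conditional mean zero, and the remainder is at most $c_j(Z_{0j}-\Theta_{0j})^2/2$. Hence
\[
E[\phi(Z_0)]\le E[\phi(\Theta_0)]+\tfrac12\sigma^2\sum_jc_j.
\]
Combining these two bounds with Part (a) proves the claim.

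(c) Here $\Theta_a=(\vartheta_a,\dots,\vartheta_a)$, so sufficiency follows from Part (b). For necessity, apply Part (b) to $\phi(z)=\psi(k^{-1}\sum_jz_j)$, where $\psi\in C^2(\mathbb R)$ and $0\le\psi''\le C$. Then $\sum_jc_j=C/k$, and letting $k\to\infty$ gives $E[\psi(\vartheta_1)]\le E[\psi(\vartheta_0)]$. By Gaussian smoothing, such functions approximate $y\mapsto(y-t)_+$ uniformly. Thus $E[(\vartheta_1-t)_+]\le E[(\vartheta_0-t)_+]$ for all $t$. Since both variables have mean zero, this is the convex order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $V^*=E[\max_{w\in\mathcal W}F(w,p(X))]$. The maximum is nonnegative because $0\in\mathcal W$. We first show that $P$ admits $H$ if and only if $V^*=0$.

By \eqref{eq:mart}, whether a stratum admits $H$ is unchanged if we replace its regression by $\mu(m)=\sum_im_i$. For this regression, replacing $v$ by $v+\mu\sum_jh_j$ turns \eqref{eq:witness} into the inequality defining $\mathcal W$, and turns $V$ into $F$. Any witness can be scaled into $\mathcal W$ without changing the sign of its violation. By Theorem~\ref{thm:general}, stratum $x$ therefore admits $H$ if and only if $\max_wF(w,p(x))=0$. Part (b) of that theorem gives the claim.

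Now condition on the first half of the sample. Below, $C$ denotes constants depending only on $k$ and the bound on $\hat\pi$. We have $|\varphi|\le C$ and, suppressing the argument $X$,
\[
E[\varphi\mid X]=F(\hat w,\hat p)+\sum_{a=0}^1\frac{\hat\pi_a}{\pi_a}\nabla_{p_a}F(\hat w,\hat p)^\top(p_a-\hat p_a).
\]

(a) The function $F$ is quadratic in $p$ with bounded coefficients, and $\pi_a\ge1$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
\big|E[\varphi]-E[F(\hat w,p)]\big|\le C\|\hat p-p\|_2\big(\|\hat p-p\|_2+\|\hat\pi-\pi\|_2\big).
\]
If $P$ admits $H$, then $F(\hat w,p)\le0$ almost surely. Hence there are constants $\epsilon_n\to0$ such that $\sqrt n\,E[\varphi]\le\epsilon_n$ with probability tending to one.

Consider any sequence of distributions of $\varphi$ on $[-C,C]$ that satisfies this bound, and a subsequence along which the variance converges to some $s^2$. Along it, $\sqrt n(\bar\varphi-E[\varphi])$ converges in distribution to $\mathcal N(0,s^2)$ by the Lindeberg theorem, and $\hat\sigma\to s$ in probability. The upper limit of the rejection probability is at most $p(sN\ge z_{1-\alpha}\max(s,\sigma_*))\le\alpha$, where $N$ is standard normal. Since the sequence was arbitrary, the bound $\alpha+o(1)$ is uniform over such distributions. Averaging over the first half proves the claim.

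(b) By the choice of $\hat w$, and because $F$ is Lipschitz in $p$ uniformly over $\mathcal W$,
\[
E[F(\hat w,\hat p)]\ge V^*-C\|\hat p-p\|_2.
\]
The correction term in $\varphi$ has mean at most $C\|\hat p-p\|_2$ in absolute value. Therefore $\bar\varphi\ge V^*-o_p(1)$. Since $V^*>0$ and $\hat\sigma$ is bounded, the test rejects with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Let there be no covariates, let $p(A=1)=1/2$, and let $\mathcal M_j=\{1,\dots,k\}$. Put $t=\epsilon/(4k)$. In either arm, with probability $t$, draw $M$ uniformly from $\{1,\dots,k\}^k$. With the remaining probability, draw it uniformly from the constant vectors if $A=1$, and uniformly from the permutations of $(1,\dots,k)$ if $A=0$. Let $Y=\mu(M)=I(M_1=\dots=M_k)$. Positivity and regularity hold.

(a) Each $M_j$ is uniform in both arms, so $\eta_j=0$ and $\Delta^{M_j}=0$. Setting $M_j^{(0)}=M_j^{(1)}$ and drawing $M_{-j}^{(0)}$ from $p_0(\cdot\mid M_j^{(0)})$ defines a coupling. Proposition~\ref{prop:coupling} supplies the model.

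(b) In any coupling, with probability at least $1-2t$, the vector $M^{(1)}$ is constant and $M^{(0)}$ is a permutation. On this event, $M_j^{(0)}=M_j^{(1)}$ for exactly one $j$, and so
\[
\sum_{j=1}^k\big\{\mu(M^{(1)})-\mu(M_j^{(0)},M_{-j}^{(1)})\big\}=k-1.
\]
Off this event, the sum is at least $-k$. Its expectation is therefore at least $k-1-2t(2k-1)\ge k-1-\epsilon$.

Finally, since $\mathcal A_j$ allows the null, Part (a) shows that it contains a model for $P$ with $\EIE_{M_j}=0$. Since it is identifying, all of its models for $P$ have $\EIE_{M_j}=0$. A model for $P$ in $\bigcap_j\mathcal A_j$ would then have $\sum_j\EIE_{M_j}=0$, contradicting Part (b).
\end{proof}

\end{document}
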